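# Deciding Security Against One Random Impersonator in Graphical Coordination Games Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who poses as a friendly agent in a graphical coordination game can steer log-linear learning to the inefficient equilibrium. Brown, Borowski and Marden characterized when this happens on any graph if the adversary stays in place, and on rings if it moves. We show that moving adversaries admit no comparable characterization on general graphs unless the polynomial hierarchy equals PSPACE. It is PSPACE-complete to decide whether one uniformly random impersonator makes the inefficient equilibrium strictly stochastically stable, and also whether it leaves the efficient one strictly stochastically stable. Both questions are PSPACE-hard for a mobile intelligent adversary influencing between $1$ and $n^{1-\delta}$ of the $n$ agents, for any fixed $\delta\in(0,1)$. Hardness holds at every fixed rational payoff gain in $(0,1/3]$, on connected bipartite graphs with average degree below four and unbounded maximum degree. The proof constructs groups of agents between which a random impersonator makes influence flow in only one direction.

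## I. Introduction

The operator of a distributed system would like to know in advance whether a small intrusion can change the system's long-run behavior. This paper asks how hard that is to determine when the agents are identical and only wish to agree with their neighbors.

In a graphical coordination game, each agent chooses between conventions $x$ and $y$, and agreement on $x$ pays more. Under log-linear learning with vanishing noise, the agents spend almost all of their time coordinated on $x$ [2]. Brown, Borowski and Marden [1] introduced an adversary that appears to $k$ agents at a time as an extra neighbor playing $y$. It may choose its targets once (*fixed intelligent*), redraw them blindly at every step (*uniformly random*), or choose them in response to current play (*mobile intelligent*).

For fixed adversaries, [1, Theorem 1] gives an exact stability criterion on every graph, with one inequality for each set of agents. For the two moving types, [1] finds exact thresholds on rings. It also proves that the random adversary's threshold on any graph is the same for all $1\le k\le n-1$, and remarks that characterizing this threshold may be difficult. Later work treats efficiency losses on rings and their powers [3], tradeoffs between defenses [4], other adversarial objectives [5], and comparison principles for history-dependent games [6]. To our knowledge, the general problem for moving adversaries has remained open.

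We prove that for the uniformly random adversary the problem is PSPACE-complete, even when $k=1$ and the payoff gain is any fixed rational in $(0,1/3]$. The same graphs give PSPACE-hardness for mobile intelligent adversaries with $k\le n^{1-\delta}$. By contrast, the effect of a given fixed attack can be decided by minimum cuts.

Known algorithms for stochastic stability operate on the explicit Markov chain [7], [8], which here has $2^n$ states. The closest hardness results we know concern sink equilibria of graphical games [9], synchronous majority dynamics on directed graphs [10], and majority dynamics under a prescribed block-sequential schedule [11]. Those reductions can design payoffs, edge directions or the update order. Here every edge carries the same symmetric game and updates occur in random order, so only an undirected, unweighted graph can be designed.

The proof has two steps. We first build sparse graphs in which the impersonator creates one-way influence between groups of agents, so that they simulate a directed network. We then evaluate a quantified Boolean formula in such a network, using rare fluctuations on a separate time scale for each quantifier.

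Several tools are borrowed. Resistance trees and time-scale hierarchies come from [12], [13], and monotone coupling from [14] (see also [6]). Bounding a path by the order of its first switches is in the spirit of [15]. Encoding a variable by two bits is standard. It is used in [10], whose consensus-forcing "alarm" also resembles our control bits.

## II. Model

### A. Model of agent behavior

We use the model of [1]. Let $G=(N,E)$ be a simple undirected graph with $n$ agents, and let $\alpha>0$ be the *payoff gain*. A state is a joint action $a\in\{x,y\}^N$. An edge pays each endpoint $1+\alpha$ if both play $x$, pays $1$ if both play $y$, and pays $0$ otherwise. The utility $U_v(a)$ is the total payoff of agent $v$. The unanimous states are $\vec x$ and $\vec y$.

In each step of log-linear learning, a uniformly chosen agent selects an action with probability proportional to $\exp(\beta\cdot\text{utility})$.

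### B. Model of adversarial influence

At each step the adversary influences a set $S$ of $k$ agents, each of whom gains $1$ in utility for playing $y$.

- Under $\mathrm{FI}(k)$, the set $S$ never changes.
- Under $\mathrm{UR}(k)$, it is drawn uniformly and independently at each step.
- Under $\mathrm{MI}(k)$, it is given by a policy $a\mapsto S(a)$.

Each case defines an irreducible Markov chain with stationary law $\pi_\beta$. A state $a$ is *strictly stochastically stable* if $\pi_\beta(a)\to1$ as $\beta\to\infty$, with the graph held fixed.

### C. Resilience metrics

The game $(G,\alpha)$ is *susceptible* to a type of adversary if some policy of that type makes $\vec y$ strictly stochastically stable. It is *resilient* if every policy of that type leaves $\vec x$ strictly stochastically stable. We write $\alpha^{\rm sus}$ for the supremum of the gains at which $G$ is susceptible, and $\alpha^{\rm resil}$ for the infimum of those at which it is resilient.

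### D. Summary of results

The table gives the complexity of deciding each property. The hardness entries hold for every fixed rational $\alpha\in(0,1/3]$ and fixed $\delta\in(0,1)$.

| Adversary | Susceptibility | Resilience | |
|---|---|---|---|
| fixed, with $S$ given | in P | in P | Proposition 1 |
| $\mathrm{FI}(k)$ | in NP | in coNP | Proposition 1 |
| $\mathrm{UR}(k)$, $1\le k\le n-1$ | PSPACE-complete | PSPACE-complete | Theorem 2 |
| $\mathrm{MI}(k)$, $1\le k\le n^{1-\delta}$ | PSPACE-hard | PSPACE-hard | Theorem 5 |

All proofs are in the Appendix.

## III. Fixed intelligent adversarial influence

As a baseline, we record that the exponentially many inequalities of [1, Theorem 1] can be checked efficiently. This is a routine use of the classical reduction to minimum cuts [16].

**Proposition 1.** *Given $G$, a rational $\alpha>0$ and a fixed influence set $S$, one can decide in polynomial time whether $\vec x$, or $\vec y$, is strictly stochastically stable. Hence susceptibility to $\mathrm{FI}(k)$ is in NP and resilience is in coNP.*

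## IV. Uniformly random adversarial influence

### A. General graphs

**Theorem 2.** *Fix a rational $\alpha\in(0,1/3]$ and $\delta\in(0,1)$. A polynomial-time algorithm maps each quantified Boolean formula $\Psi$ to a connected bipartite graph $G$, with $n$ agents and fewer than $2n$ edges, such that whenever $|\alpha'-\alpha|\le n^{-\delta}$ and $1\le k\le n-1$:*

1. *if $\Psi$ is true, then $(G,\alpha')$ is susceptible to $\mathrm{UR}(k)$;*
2. *if $\Psi$ is false, then $(G,\alpha')$ is resilient to $\mathrm{UR}(k)$.*

*For arbitrary graphs and positive rational gains, both properties are decidable in polynomial space. Both are therefore PSPACE-complete, already for $k=1$.*

The theorem restricts the form that any characterization can take. Suppose that susceptibility to $\mathrm{UR}(1)$ could be expressed by a bounded number of quantifiers over sets or orderings of agents, followed by a polynomial-time test. It would then lie in the polynomial hierarchy, which would equal PSPACE. The criterion of [1] for fixed adversaries has this form with a single quantifier.

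### B. One-way influence on undirected graphs

We illustrate the mechanism at $\alpha=1/3$. A *cell* has an input hub and an output hub. They share $5t$ neighbors of degree two, called *links*. The input hub also has $2t$ neighbors of degree one, called *leaves*.

Say that a move costs $r$ if its probability is of order $e^{-\beta r}$. Under a random impersonator, a leaf departs from its hub at cost $1/3$ toward $y$ and cost $1$ toward $x$. A link departs from two agreeing hubs at cost $5/3$ or $2$, respectively. A link between disagreeing hubs moves freely in both directions. A hub moves freely to $y$ once $4/7$ of its neighbors play $y$, and to $x$ once $3/7$ play $x$. Up to additive constants, the costs of converting the cell are as follows.

| | Input hub first | Output hub first |
|---|---|---|
| $x\to y$ | $2t\cdot\frac13+2t\cdot\frac53=4t$ | $\frac{100}{21}t$ |
| $y\to x$ | $2t\cdot1+t\cdot2=4t$ | $\frac{30}{7}t$ |

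The cheapest conversion starts at the input hub in *both* directions. Now join the output hub of one cell to the input hub of another by $w\ll t$ links. These links are free when the cells disagree, so the second cell's cost depends on the first cell's action. The first cell's cost does not depend on the second, because its output hub moves only after the whole cost has been paid.

Varying the numbers of links and leaves tunes the two costs independently. Cells can then simulate any network of the following kind.

**Definition 1.** A *directed network* has bits $\sigma_1,\dots,\sigma_c\in\{0,1\}$, integer weights $w_{ij}\ge0$ with $w_{ii}=0$, and rational constants $u_i^\pm$. Its *up* and *down exponents* are

$$\rho_i^+(\sigma)=u_i^+-(1+2\alpha)\sum_jw_{ij}\sigma_j,\qquad \rho_i^-(\sigma)=u_i^-+2\sum_jw_{ij}\sigma_j. \tag{1}$$

For a *tilt* $\eta\in\{-1,1\}$, consider the continuous-time chain in which bit $i$ moves from $0$ to $1$ at rate $\epsilon^{\rho_i^+-\eta}$ and from $1$ to $0$ at rate $\epsilon^{\rho_i^-+\eta}$. The network *selects* a configuration if, for both tilts, its stationary probability tends to $1$ as $\epsilon\to0$. The *size* of the network is

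$$Z=\Big\lceil c+\sum_{i,j}w_{ij}+\sum_i\big(|u_i^+|+|u_i^-|\big)\Big\rceil .$$

No relation between $w_{ij}$ and $w_{ji}$ is assumed. The tilt leaves room for small errors in the simulation.

**Theorem 3.** *Fix a rational $\alpha\in(0,1/3]$ and $\delta\in(0,1)$. From a directed network one can construct, in time polynomial in its description and its size, a bipartite graph $G$ with $n$ agents and fewer than $2n$ edges, such that whenever $|\alpha'-\alpha|\le n^{-\delta}$ and $1\le k\le n-1$:*

1. *if the network selects $\vec1$, then $(G,\alpha')$ is susceptible to $\mathrm{UR}(k)$;*
2. *if the network selects $\vec0$, then $(G,\alpha')$ is resilient to $\mathrm{UR}(k)$.*

*The graph is connected if the network is weakly connected.*

The network's bits only ever encourage one another, so it has no negation. Separated time scales nevertheless let it evaluate alternating quantifiers.

**Theorem 4.** *Fix a rational $\alpha\in(0,1/3]$. From a quantified Boolean formula $\Psi$ one can construct in polynomial time a weakly connected directed network of polynomial size that selects $\vec1$ if $\Psi$ is true and $\vec0$ if $\Psi$ is false.*

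## V. Mobile intelligent adversarial influence

A mobile intelligent adversary can also defend agents who are about to abandon $y$. On a ring, three such impersonators raise the susceptibility from $1/2$ to $(n-1)/n$ [1]. In our graphs, a conversion to $x$ proceeds through large batches of interchangeable agents, and the adversary can obstruct only the last $k$ agents of each batch.

**Theorem 5.** *For the same graphs and gains, statements 1) and 2) of Theorems 2 and 3 also hold for $\mathrm{MI}(k)$ with $1\le k\le n^{1-\delta}$. In particular, susceptibility and resilience to $\mathrm{MI}(1)$ are PSPACE-hard at every fixed rational $\alpha\in(0,1/3]$.*

Since the reduction tolerates a range of gains, it also applies to approximation.

**Corollary 6.** *For every fixed $\delta\in(0,1)$, and for either $\mathrm{UR}(1)$ or $\mathrm{MI}(1)$, it is PSPACE-hard to compute $\alpha^{\rm sus}$, or $\alpha^{\rm resil}$, with additive error less than $n^{-\delta}$.*

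## VI. Summary and future work

Unless the polynomial hierarchy equals PSPACE, the general criterion of [1] has no analogue for either moving adversary, even on sparse bipartite graphs.

Several questions remain. Our hubs have large degree, and we do not know the complexity for bounded degree or for a fixed gain in $(1/3,1)$. We do not rule out constant-factor approximation, and we have not shown that the mobile intelligent problems lie in PSPACE. Finally, our results concern the limit $\beta\to\infty$ and make no claim about fixed noise or short horizons.

## Appendix

### A. Resistances and resistance trees

Put $\epsilon=e^{-\beta}$ and $z_+=\max\{z,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors independent of $\epsilon$, as $\epsilon\to0$. A transition of probability $\asymp\epsilon^r$ has *resistance* $r$, and is *free* if $r=0$. Resistances of paths and trees are sums over their edges.

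Let $\Delta_v=U_v(x,a_{-v})-U_v(y,a_{-v})$. Under $\mathrm{UR}(k)$ with $1\le k\le n-1$, an agent is influenced with a probability strictly between $0$ and $1$. As observed in [1], its switches therefore have resistances

$$r(x\to y)=(\Delta_v-1)_+,\qquad r(y\to x)=(-\Delta_v)_+. \tag{2}$$

Under an MI policy, (2) holds for influenced $x$-players and uninfluenced $y$-players. For the other players the resistances are $(\Delta_v)_+$ and $(1-\Delta_v)_+$, respectively. Thus an MI resistance is at least the value in (2) and exceeds it by at most $1$. Under either type, a switch to $x$ is free if $\Delta_v\ge1$, and a switch to $y$ is free if $\Delta_v\le0$.

The Markov chain tree theorem [12], [13] applies to any finite irreducible chain. It states that $\pi(a)$ is proportional to the sum, over spanning trees directed toward $a$, of the product of the transition probabilities or rates on the tree. We use two consequences.

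- Changing all rates by bounded factors changes each stationary probability by a bounded factor.
- Let $\gamma(a)$ be the least resistance of a tree directed toward $a$. Then $a$ is strictly stochastically stable if and only if it is the unique minimizer of $\gamma$.

**Lemma 1.** *For $1\le k\le n-1$, susceptibility to $\mathrm{UR}(k)$ implies susceptibility to $\mathrm{MI}(k)$.*

*Proof.* Take a least-resistance tree directed toward $\vec y$ under (2). At each $a\ne\vec y$, the outgoing tree edge switches some agent $v$. Choose $S(a)$ to contain $v$ if $a_v=x$, and to omit $v$ otherwise. The tree keeps its resistance, and no transition has lower resistance than in (2). Hence $\vec y$ remains the unique minimizer of $\gamma$. ∎

### B. Stability under a fixed adversary

*Proof of Proposition 1.* With $S$ fixed, the game is a potential game, and a state is strictly stochastically stable exactly when it uniquely maximizes the potential [1], [2]. Let $T$ be the set of $y$-players and $\partial T$ the number of edges leaving it. The potential equals

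$$(1+\alpha)|E|-\Big(1+\frac\alpha2\Big)\partial T-\sum_{v\in T}\Big(\frac\alpha2\deg v-\mathbf 1_{v\in S}\Big).$$

Maximizing it means minimizing a cut function plus a linear term. This is a minimum cut problem [16], also when one agent's action is prescribed. To test a state for unique optimality, force each agent in turn to deviate from it. The set $S$ certifies susceptibility or failure of resilience. ∎

### C. Simulating a directed network

This subsection proves Theorem 3 and its extension to mobile adversaries. Constants in $O(\cdot)$ depend only on $\alpha$. An *admissible adversary* is $\mathrm{UR}(k)$ with $1\le k\le n-1$, or any $\mathrm{MI}(k)$ policy with $1\le k\le n^{1-\delta}$.

#### 1) Constants

Let $\theta=2+\alpha$. A superscript $+$ refers to switching to $y$, and $-$ to switching to $x$. We omit it from statements that hold for each sign.

| | $+$ | $-$ |
|---|---|---|
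| $\zeta$ | $\alpha$ | $1$ |
| $\lambda$ | $1+2\alpha$ | $2$ |
| $\tau$ | $(1+\alpha)/\theta$ | $1/\theta$ |
| $p=\lambda\tau$ | $(1+\alpha)(1+2\alpha)/\theta$ | $2/\theta$ |
| $q=\lambda-\zeta-p$ | $(1-\alpha^2)/\theta$ | $\alpha/\theta$ |
| $\kappa=(2p-\lambda)_+$ | $\alpha(1+2\alpha)/\theta$ | $0$ |

Note that $\zeta\le\lambda\le\theta$. Our graph consists of hubs, leaves adjacent to one hub, and links adjacent to two hubs. At gain $\alpha$, (2) gives the following resistances.

- A leaf that agrees with its hub switches with resistance $\zeta$.
- A link that agrees with both hubs switches with resistance $\lambda$.
- A link whose hubs disagree has $\Delta=\alpha$ and switches freely in both directions.
- A hub of degree $d$, with $j$ neighbors already playing the new action, switches with resistance between $\theta(\tau d-j)_+-1$ and $\theta(\tau d-j)_+$.

The following quantity will be the cost of converting a hub with $b$ leaves and $e$ links, of which $f$ are free:

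$$H(b,e,f)=\zeta b+\lambda\big(\tau(b+e)-b-f\big)=pe-qb-\lambda f .$$

Let $\ell\ge2$ be the least integer with $(1+2\alpha)(1+(\ell-1)\alpha)>2$, and put

$$\varphi=\frac{(1+2\alpha)(1+(\ell-1)\alpha)-2}{1-\alpha-\alpha^2},\qquad s=p-q\varphi .$$

This choice balances the two directions:

$$A:=s^++(\ell-2)\kappa^+=s^-+(\ell-2)\kappa^-. \tag{3}$$

We also have

$$0<\varphi<\frac1{1+\alpha},\qquad p>s>\kappa\ge0. \tag{4}$$

Indeed, if $\ell=2$ then $\varphi\le(2/9)/(5/9)=2/5$. If $\ell\ge3$, minimality gives $(1+2\alpha)(1+\alpha)\le2$, so $\alpha<0.3$. It also bounds the numerator of $\varphi$ by $\alpha(1+2\alpha)$. Hence $(1+\alpha)\varphi\le2\alpha/(1-\alpha-\alpha^2)<1$. Finally, $s^+>p^+-q^+/(1+\alpha)=2\alpha>\kappa^+$ and $s^-=(2-\alpha\varphi)/\theta>0$.

Set $g=\frac14\min\{s^+,s^-,q^+\varphi,q^-\varphi\}>0$.

#### 2) The graph

Let $L$ be a positive integer chosen below, and let $M=JLZ^2$. Here $J=J(\alpha)$ is a sufficiently large integer constant. It ensures that $gM>6LZ^2$ and that each $O(LZ)$ term below is smaller than the fixed multiple of $M$ with which it is compared.

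For each bit $i$, create a *cell* with hubs $h_1,\dots,h_\ell$. Join each pair of consecutive hubs by a *bundle* of $m_i$ links, and attach $b_i$ leaves to $h_1$. For each ordered pair $(i,j)$, join the last hub of cell $j$ to the first hub of cell $i$ by $Lw_{ij}$ links. These are *output links* of $j$ and *input links* of $i$.

Write $w_i=\sum_jw_{ij}$. The numbers $m_i,b_i$ are obtained by rounding the solution of

$$\begin{aligned}\big(p^++(\ell-2)\kappa^+\big)m_i-q^+b_i&=AM+L\big(u_i^+-p^+w_i\big),\\ p^-m_i-q^-b_i&=AM+L\big(u_i^-+(2-p^-)w_i\big).\end{aligned}$$

The coefficient matrix sends $(1,\varphi)$ to $(A,A)$ and $(0,1)$ to $(-q^+,-q^-)$. It is invertible because $q^+\ne q^-$. Consequently

$$m_i=M+O(LZ),\qquad b_i=\varphi M+O(LZ).$$

Every hub of cell $i$ has degree between $m_i$ and $2m_i$.

For a configuration $\sigma$, let $f_i(\sigma)=L\sum_{j:\sigma_j\ne\sigma_i}w_{ij}$. Use the sign $+$ if $\sigma_i=0$ and $-$ if $\sigma_i=1$. Substituting in the two equations gives

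$$T_i(\sigma):=H\big(b_i,m_i+Lw_i,f_i(\sigma)\big)+(\ell-2)\kappa m_i=AM+L\rho_i(\sigma)+O(1). \tag{5}$$

Every edge joins a hub to a leaf or link, so $G$ is bipartite and $|E|<2n$. It is connected if the network is weakly connected. Also $L\le n=O(LZ^3)$.

Take $L=(J'Z^3)^{\lceil1/\delta\rceil}$, with the integer constant $J'$ sufficiently large. Then the $O(n^{1-\delta})$ errors below are less than $L$. Moreover $n^{-\delta}\le\alpha/2$, so $\alpha'\in[\alpha/2,1/2]$. The construction takes polynomial time.

#### 3) Settled states

Let $\mathcal C_\sigma$ be the set of states with two properties. The hubs of cell $i$ all play $y$ if $\sigma_i=1$, and all play $x$ if $\sigma_i=0$. Every leaf and link agrees with at least one neighbor.

We call the states of $\mathcal C=\bigcup_\sigma\mathcal C_\sigma$ *settled*. Note that $\mathcal C_{\vec0}=\{\vec x\}$ and $\mathcal C_{\vec1}=\{\vec y\}$. Let $\sigma^i$ denote $\sigma$ with bit $i$ flipped.

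**Lemma 2.** *At gain $\alpha'$, under any admissible adversary, every state has a free path to $\mathcal C$. Every transition out of a set $\mathcal C_\sigma$ has positive resistance.*

*Proof.* Suppose that two consecutive hubs of cell $i$ disagree. Any uninfluenced link between them can switch to $x$ freely. We can therefore bring all but at most $n^{1-\delta}$ of these links to $x$. The hub playing $y$ has degree at most $2m_i$, so it now has $\Delta\ge\alpha'm_i-3n^{1-\delta}\ge1$ and switches freely.

This reduces the number of hubs playing $y$. Repeating it makes the hubs of each cell agree. Any leaf or link that disagrees with all its neighbors then switches freely, and we reach $\mathcal C$.

To leave $\mathcal C_\sigma$, either a hub must switch, or a leaf or link must depart from all its neighbors. A hub has at most $LZ$ dissenting neighbors among at least $m_i$, so the first kind of move has positive resistance. The second kind has resistance at least $\alpha'$. ∎

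#### 4) The cost of changing a bit

**Lemma 3.** *Use the resistances (2) at gain $\alpha$, and consider a path from $\mathcal C_\sigma$ to $\mathcal C_{\sigma'}$ with $\sigma'\ne\sigma$. Count only the first switch of each agent. Then either the total resistance is at least $(A+3g)M$, or $\sigma'=\sigma^i$ for some $i$ and the total is at least $T_i(\sigma)-\ell$.*

*Proof.* Let $t_h$ be the time of the first switch of hub $h$, with $t_h=\infty$ if it never switches. Suppose $t_h<\infty$. Call a link at $h$ *open* if its other hub $h'$ starts with the action opposite to that of $h$, or if $t_{h'}<t_h$.

Charge to $h$ its own first switch, together with the first switches before $t_h$ of its leaves and non-open links. A link can be charged only to the hub that switches first, so no switch is charged twice. Each charged leaf or link agrees with all its neighbors just before it switches, and so costs $\zeta$ or $\lambda$.

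Let $h$ have $b$ leaves and $e$ links, of which $f$ are open. Suppose that $b'$ leaves and $e'$ links are charged to it. At time $t_h$, at most $b'+e'+f$ neighbors play the new action. Since $\zeta\le\lambda\le\theta$ and $b'\le b$, the charge is at least

$$\begin{aligned}&\zeta b'+\lambda e'+\theta\big(\tau(b+e)-b'-e'-f\big)_+-1\\&\qquad\ge\zeta b'+\lambda\big(\tau(b+e)-b'-f\big)-1\ \ge\ H(b,e,f)-1.\end{aligned} \tag{6}$$

It is also nonnegative.

Call a hub a *source* if it switches before the hubs next to it in its cell. Up to $O(LZ)$, we obtain these lower bounds on charges:

- $sM$ for a source at $h_1$;
- $pM$ for a source at $h_\ell$;
- $2pM$ for an interior source;
- $\kappa M$ for an interior hub preceded by exactly one of the two hubs next to it.

Any cell in which a hub switches contains a source. It is therefore charged at least $sM-O(LZ)\ge4gM-O(LZ)$.

Now consider a cell in which all hubs switch. If $h_1$ is the only source, they first switch in the order $h_1,\dots,h_\ell$. By (3), the charge is at least $AM-O(LZ)$.

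Otherwise there are $j\ge1$ sources, at least one of which is not $h_1$. Exactly $j-1$ interior hubs switch after both hubs next to them, one between each two consecutive sources. Relative to a baseline of $\kappa M$ per interior hub, each of these loses at most $\kappa M$. Each source gains at least $sM$, and a source other than $h_1$ gains at least $pM$, since $2p-\kappa\ge p$. By (3) and (4), the charge is at least

$$\big[(\ell-2)\kappa+p+(j-1)(s-\kappa)\big]M-O(LZ)\ \ge\ (A+q\varphi)M-O(LZ).$$

Since $\sigma'\ne\sigma$, all hubs of some cell $i$ switch. The total is therefore at least $(A+4g)M-O(LZ)\ge(A+3g)M$, unless the hubs of cell $i$ first switch in order and no other hub switches. In that case $\sigma'=\sigma^i$, and the first hub has exactly $f_i(\sigma)$ open links. Summing the charges gives at least $T_i(\sigma)-\ell$. ∎

**Lemma 4.** *From every $a\in\mathcal C_\sigma$ there is a path to $\mathcal C_{\sigma^i}$ on which each agent switches at most once and no hub outside cell $i$ switches. Its resistance under (2) at gain $\alpha$ is at most $T_i(\sigma)+O(1)$. Given any $\mathrm{MI}(k)$ policy, the path can be chosen so that only $O(k)$ agents are influenced when they switch.*

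*Proof.* All switches are toward the new action of cell $i$.

First bring to that action the $f_i(\sigma)$ input links from cells that already play it. This is free. Next switch all leaves. Then switch

$$\big\lceil\tau(b_i+m_i+Lw_i)-b_i-f_i(\sigma)\big\rceil=\big(\tau(1+\varphi)-\varphi\big)M+O(LZ)$$

links of the first bundle. By (4), the coefficient of $M$ lies strictly between $0$ and $1$ for both signs, so this number is between $0$ and $m_i$. Hub $h_1$ now switches freely. The cost so far is the $H$ term of (5), up to $O(1)$.

Treat the remaining hubs in order. For each, first switch the rest of the preceding bundle, which is free.

- An interior hub moving to $x$ now switches freely, since $\tau^-<1/2$.
- For an interior hub moving to $y$, switch $\lceil(2\tau^+-1)m_i\rceil$ links of the next bundle, at cost $\kappa^+m_i+O(1)$. The hub then switches freely.
- The last hub switches freely, since at least $m_i$ of its at most $m_i+LZ$ neighbors play the new action.

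Finish by switching the output links that disagree with both their hubs, which is free.

Apart from the $\ell$ hubs, the path consists of $O(1)$ batches whose members can switch in any order. While more than $k$ members of a batch remain, choose one that the policy does not currently influence. At most $k$ switches in each batch are then influenced. ∎

Changing the gain from $\alpha$ to $\alpha'$ changes the resistance (2) of a switch by $v$ by at most $n^{-\delta}\deg v$. Both lemmas count at most one switch per agent, so their totals change by at most $4n^{1-\delta}$. Combine this with (5), the bound $|\rho_i|\le2Z$, and the comparison of MI and UR resistances in Appendix A. At gain $\alpha'$, under any admissible adversary, we obtain:

- **(a)** If $\sigma$ and $\sigma'$ differ in at least two bits, every path from $\mathcal C_\sigma$ to $\mathcal C_{\sigma'}$ has resistance at least $(A+2g)M$.
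- **(b)** Every path from $\mathcal C_\sigma$ to $\mathcal C_{\sigma^i}$ has resistance greater than $AM+L(\rho_i(\sigma)-1)$.
- **(c)** If the adversary is uniformly random, or if $\sigma_i=1$, the path of Lemma 4 has resistance less than $AM+L(\rho_i(\sigma)+1)$.

#### 5) Proof of Theorem 3 and its mobile version

Fix an admissible adversary, with transition matrix $P$ and stationary law $\pi$. By Lemma 2, the expected time to reach $\mathcal C$ is bounded as $\epsilon\to0$, while the probability of leaving it in one step tends to $0$. Hence $\pi(\mathcal C)\to1$.

*Reduction to a chain on bits.* For $a,a'\in\mathcal C$, let $Q(a,a')$ be the probability that the next settled state visited from $a$ is $a'$. The restriction of $\pi$ to $\mathcal C$ is invariant for $Q$. Summing its balance equations shows that $\bar\pi(\sigma)=\pi(\mathcal C_\sigma)/\pi(\mathcal C)$ is stationary for the continuous-time chain $X$ with rates

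$$\bar Q(\sigma,\sigma')=\sum_{a\in\mathcal C_\sigma}\frac{\pi(a)}{\pi(\mathcal C_\sigma)}\,Q(a,\mathcal C_{\sigma'}),\qquad\sigma'\ne\sigma .$$

To bound these rates above, erase the loops of an excursion from $a$ to $a'$. The excursions that yield a given simple path have total probability at most the product of $P$ along that path, times one factor for each intermediate state. This factor is the expected number of visits to that state, starting there, before reaching $\mathcal C$. It is bounded by Lemma 2. Thus $\bar Q(\sigma,\sigma')\lesssim\epsilon^r$, where $r$ is the least resistance of a path from $\mathcal C_\sigma$ to $\mathcal C_{\sigma'}$.

For a lower bound, start the path of Lemma 4 at a most probable state $a$ of $\mathcal C_\sigma$. Stop it on reaching $\mathcal C_{\sigma^i}$, and let $a'$ be its last state in $\mathcal C_\sigma$. Stationarity shows that $\pi(a')$ is at least $\pi(a)$ times the probability of the segment from $a$ to $a'$. The remaining segment has no settled intermediate state. Hence $\bar Q(\sigma,\sigma^i)\gtrsim\epsilon^r$, where $r$ is the resistance of this path.

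*The comparison chain.* Let $Y^\eta$ have up rates $\epsilon^{AM+L(\rho_i^+-\eta)}$ and down rates $\epsilon^{AM+L(\rho_i^-+\eta)}$. Up to a change of time, this is the chain of Definition 1 with $\epsilon^L$ in place of $\epsilon$. Its rates lie between $\epsilon^{AM+3LZ}$ and $\epsilon^{AM-3LZ}$.

From any start, $Y^\eta$ is therefore at $\vec0$ after time $\epsilon^{-AM+3LZ}$ with probability $\gtrsim\epsilon^{6LZ^2}$, since at most $c\le Z$ flips are needed. Put $t_*=\epsilon^{-(A+g)M}$. As $gM>6LZ^2$, iterating this bound shows that the total variation distance of $Y^\eta(t_*)$ from stationarity tends to $0$. By (a), the probability that $X$ makes a jump of two or more bits before $t_*$ is $\lesssim\epsilon^{gM}$.

*The network selects $\vec0$.* By (b) and (c), for small $\epsilon$, each single-bit up rate of $X$ is at most that of $Y^{+1}$ at the same configuration. Each down rate is at least that of $Y^{+1}$. By (1), the up rates of $Y^{+1}$ are nondecreasing in $\sigma$ and its down rates are nonincreasing.

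Thus, whenever $X\le Y^{+1}$ coordinatewise, a shared $0$ rises at least as fast in $Y^{+1}$, and a shared $1$ falls at least as fast in $X$. Couple the chains so that shared bits flip together at the smaller of their two rates. This preserves $X\le Y^{+1}$ until $X$ makes a multi-bit jump.

Start $X$ from $\bar\pi$ and $Y^{+1}$ from $\vec1$. Then

$$\bar\pi(\vec0)\ge\Pr\big[Y^{+1}(t_*)=\vec0\big]-o(1)\longrightarrow1.$$

So $\pi(\vec x)\to1$ for every admissible adversary, which is resilience.

*The network selects $\vec1$.* For a uniformly random adversary, (c) holds in both directions. The same argument with the order reversed and $Y^{-1}$ in place of $Y^{+1}$ gives $\pi(\vec y)\to1$. Lemma 1 transfers susceptibility to $\mathrm{MI}(k)$. ∎

### D. Evaluating a quantified formula

This subsection proves Theorem 4. Its notation is independent of Appendix C. Put $\lambda=1+2\alpha\in(1,2)$.

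We may assume that $\Psi=\mathsf Q_1z_1\cdots\mathsf Q_mz_m\,F$, where $F$ is a conjunction of $C$ clauses with at most three literals each. Deciding such formulas is PSPACE-complete [17].

#### 1) The network

There are two *literal bits* for each variable, representing $z_j$ and $\neg z_j$. There is one *clause bit* for each clause. There are *registers* $R_0,\dots,R_m$ of $20$ bits each, and two *control bits*. Let $c$ be the total number of bits and $|R|$ the number of ones in register $R$. We begin with the following exponents.

| Bit | Up | Down |
|---|---|---|
| literal of an existential variable | $12$ | $0$ |
| literal of a universal variable | $0$ | $12$ |
| clause, when $s$ of its literal bits equal $1$ | $3-4\lambda s$ | $8s$ |
| bit of $R_m$, when $z$ clause bits equal $0$ | $3\lambda z$ | $3-6z$ |
| bit of $R_{j-1}$, if $\mathsf Q_j=\exists$ | $\lambda(20-\lvert R_j\rvert)$ | $17+2\lvert R_j\rvert$ |
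| bit of $R_{j-1}$, if $\mathsf Q_j=\forall$ | $17+\lambda(20-\lvert R_j\rvert)$ | $2\lvert R_j\rvert$ |
| control | $\lambda(10-\lvert R_0\rvert)$ | $2(\lvert R_0\rvert-10)$ |

Even after tilting, all entries have absolute value at most $B=60+6C$. We make two additions.

First, let $\mu\in\{0,1,2\}$ be the number of control bits equal to $1$. For each non-control bit, add $-2B\lambda(\mu-1)$ to the up exponent and $4B(\mu-1)$ to the down exponent. These terms vanish when $\mu=1$.

Second, arrange the bits in *layers*, from fastest to slowest:

$$\text{clauses},\ R_m,\ \text{literals of }z_m,\ R_{m-1},\ \dots,\ \text{literals of }z_1,\ R_0,\ \text{controls}.$$

Add the *offset* $tK$ to both exponents of each bit in layer $t$, where $K=2B(c+3)$.

The resulting exponents have the form (1), with weights in $\{0,1,3,4,2B\}$. The size is polynomial. The network is weakly connected because the control bits feed all other bits. Fix either tilt for the rest of the proof.

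#### 2) Averaging over faster layers

**Lemma 5.** *Freeze all layers after layer $t$, with $\mu=1$ unless $t$ is the control layer. Let $\nu$ be the stationary law of layers $1,\dots,t$. For a configuration $\xi$ of layer $t$, let $\nu_\xi$ be the stationary law of the earlier layers when layer $t$ is also frozen at $\xi$. Then:*

1. *the total variation distance between $\nu(\cdot\mid\xi)$ and $\nu_\xi$ is $\lesssim\epsilon^{4B-1}$;*
2. *the marginal of $\nu$ on layer $t$ agrees, up to bounded factors, with the stationary law of the chain whose rates at $\xi$ are the rates of layer $t$ averaged under $\nu_\xi$.*

*Proof.* With layers $t,t+1,\dots$ frozen, dependence among the remaining bits is acyclic. Literals feed clauses, clauses feed $R_m$, and $R_j$ feeds $R_{j-1}$. For each remaining bit and every value of its inputs, at least one of its two rates is at least $\epsilon^{(t-1)K+B}$. This holds for all three values of $\mu$.

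Couple two copies of this frozen system, taking the bits in order of dependence. Once all preceding bits agree, the next comes to agree at rate at least $\epsilon^{(t-1)K+B}$, and then stays in agreement. After time $T=\epsilon^{-(t-1)K-B-1}$, the distance from $\nu_\xi$ is therefore smaller than any power of $\epsilon$.

Now run layers $1,\dots,t$ from $\nu$ for time $T$. The rates of layer $t$ lie in $[\epsilon^{tK+B},\epsilon^{tK-B}]$, so that layer moves with probability $\lesssim\epsilon^{K-2B-1}$. By stationarity, for every configuration $f$ of the earlier layers,

$$|\nu(\xi,f)-\nu(\xi)\nu_\xi(f)|\lesssim\epsilon^{K-2B-1}.$$

The marginal on layer $t$ is exactly stationary for the rates averaged under $\nu(\cdot\mid\xi)$. These lie in the same interval, so configurations differing in one bit have probability ratio $\gtrsim\epsilon^{2B}$. Hence $\nu(\xi)\gtrsim\epsilon^{2Bc}$. Dividing by $\nu(\xi)$ proves 1), because $K-2B-1-2Bc=4B-1$.

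Replacing $\nu(\cdot\mid\xi)$ by $\nu_\xi$ changes an averaged rate by $\lesssim\epsilon^{tK+3B-1}=o(\epsilon^{tK+B})$. The tree theorem gives 2). ∎

When comparing rates below, we omit the offset, which cancels. We also omit the tilt, which changes an up-to-down ratio by a factor $\epsilon^{\pm2}$, and restore that factor in each probability estimate.

#### 3) The quantifiers

Say that a register *reports* $b\in\{0,1\}$ under a law if, for each $j$, the probability that exactly $j$ of its bits differ from $b$ is $\lesssim\epsilon^j$. This holds if the law is, up to bounded factors, a product in which each bit differs from $b$ with probability $\lesssim\epsilon$. Define

$$V^+(R)=\mathbb E\,\epsilon^{\lambda(20-|R|)},\qquad V^-(R)=\mathbb E\,\epsilon^{2|R|}.$$

Both are at most $1$. Since $\lambda\ge1$,

$$\begin{aligned}R\text{ reports }1&\ \Longrightarrow\ V^+\asymp1,\quad V^-\lesssim\epsilon^{20},\\ R\text{ reports }0&\ \Longrightarrow\ V^+\lesssim\epsilon^{20},\quad V^-\asymp1.\end{aligned} \tag{7}$$

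Regard $F$ as a nondecreasing function $F_m$ of the $2m$ literal bits. For values $\omega$ of the first $j-1$ literal pairs, put

$$F_{j-1}(\omega)=\begin{cases}F_j(\omega,1,0)\vee F_j(\omega,0,1)&\text{if }\mathsf Q_j=\exists,\\ F_j(\omega,1,0)\wedge F_j(\omega,0,1)&\text{if }\mathsf Q_j=\forall.\end{cases}$$

Each $F_j$ is nondecreasing, and $F_0$ is the truth value of $\Psi$.

**Lemma 6.** *Freeze all layers after $R_j$, with $\mu=1$ and with arbitrary values $\omega$ on the first $j$ literal pairs. Then $R_j$ reports $F_j(\omega)$ under the stationary law.*

*Proof.* We use downward induction on $j$. The layers before a register do not depend on it. By Lemma 5, its law is therefore, up to bounded factors, that of independent two-state chains with averaged rates. It suffices to show that each such chain takes the wrong value with probability $\lesssim\epsilon$.

*Base case $j=m$.* The clause bits are independent. An unsatisfied clause has bit $1$ with probability $\lesssim\epsilon^{3-2}$. A satisfied clause has $s\ge1$, and has bit $0$ with probability $\lesssim\epsilon^{8s+4\lambda s-5}\le\epsilon^7$.

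If all clauses are satisfied, the averaged up rate in $R_m$ is $\asymp1$ and the averaged down rate is $\mathbb E\,\epsilon^{3-6z}\asymp\epsilon^3$. Otherwise the up rate is at most $1$ and the down rate is $\gtrsim\epsilon^{-3}$. In both cases the wrong value has probability $\lesssim\epsilon^{3-2}$.

*From $j$ to $j-1$.* Freeze $R_{j-1}$ and apply Lemma 5 to the literal pair of $z_j$. Its two bits are independent two-state chains. Conditional on their value $\xi$, register $R_j$ reports $F_j(\omega,\xi)$, by induction and because $4B-1\ge20$. Below, $V^\pm$ denotes $V^\pm(R_j)$, averaged also over $\xi$.

Suppose $\mathsf Q_j=\exists$. Each of the values $(1,0)$ and $(0,1)$ has probability $\gtrsim\epsilon^{14}$, while $(1,1)$ has probability $\lesssim\epsilon^{20}$. The averaged rates in $R_{j-1}$ are $V^+$ up and $\epsilon^{17}V^-$ down.

- If $F_{j-1}(\omega)=1$, then $F_j=1$ at $(1,0)$ or $(0,1)$. By (7), $V^+\gtrsim\epsilon^{14}$. A bit is $0$ with probability $\lesssim\epsilon^{17-14-2}=\epsilon$.
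- If $F_{j-1}(\omega)=0$, monotonicity gives $F_j=0$ except possibly at $(1,1)$. By (7), $V^+\lesssim\epsilon^{20}$ and $V^-\asymp1$. A bit is $1$ with probability $\lesssim\epsilon^{20-17-2}=\epsilon$.

Suppose $\mathsf Q_j=\forall$. The values $(1,0)$ and $(0,1)$ again have probability $\gtrsim\epsilon^{14}$, and now $(0,0)$ has probability $\lesssim\epsilon^{20}$. The averaged rates are $\epsilon^{17}V^+$ up and $V^-$ down.

- If $F_{j-1}(\omega)=0$, then $V^-\gtrsim\epsilon^{14}$. A bit is $1$ with probability $\lesssim\epsilon$.
- If $F_{j-1}(\omega)=1$, then $F_j=1$ except possibly at $(0,0)$. Hence $V^-\lesssim\epsilon^{20}$ and $V^+\asymp1$. A bit is $0$ with probability $\lesssim\epsilon$. ∎

#### 4) Proof of Theorem 4

Freeze the control bits at $\mu=0$. Apart from its offset, each other bit has tilted up exponent at least $B$ and tilted down exponent at most $-3B$, whatever its inputs. Balancing its up and down flows shows that it equals $1$ with probability $\lesssim\epsilon^{4B}$. Likewise, at $\mu=2$ each other bit equals $0$ with probability $\lesssim\epsilon^{4B}$.

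Apply Lemma 5 to the control layer. In the averaged chain, $\mu$ is a birth-and-death process. Each control bit has up rate $\epsilon^{-10\lambda}V^+(R_0)$ and down rate $\epsilon^{-20}V^-(R_0)$. By the preceding paragraph, the up rate at $\mu=0$ is $\asymp\epsilon^{10\lambda}$ and the down rate at $\mu=2$ is $\asymp\epsilon^{20}$. With $V^\pm$ evaluated at $\mu=1$, it follows that

$$\frac{\Pr[\mu=2]}{\Pr[\mu=1]}\asymp\epsilon^{-20-10\lambda-2\eta}\,V^+,\qquad\frac{\Pr[\mu=0]}{\Pr[\mu=1]}\asymp\epsilon^{-20-10\lambda+2\eta}\,V^-.$$

If $\Psi$ is true, Lemma 6 and (7) give $V^+\asymp1$ and $V^-\lesssim\epsilon^{20}$. The first ratio diverges, and $\Pr[\mu=0]/\Pr[\mu=2]\lesssim\epsilon^{16}$. Hence $\Pr[\mu=2]\to1$. By part 1) of Lemma 5, all other bits then equal $1$ with probability tending to $1$.

If $\Psi$ is false, the estimates for $V^+$ and $V^-$ are exchanged, and the stationary law concentrates on $\vec0$. Both conclusions hold for either tilt. ∎

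### E. Complexity consequences

*Proof of Theorems 2 and 5.* Composing Theorem 4 with the construction of Appendix C gives statements 1) and 2) for both types of adversary, and hence hardness.

It remains to decide the UR problems in polynomial space. We use small-space linear algebra, as is done for stationary measures in [20]. Let $D$ be the denominator of the gain, so that $Dr$ is an integer for each resistance $r$. Give a transition of resistance $r$ the weight $z^{Dr}$, where $z=2^{n2^n}$.

By the directed matrix-tree theorem, the total weight of the trees directed toward $a$ is a principal minor of the weighted Laplacian. There are at most $n^{2^n}<z$ such trees. The lowest nonzero base-$z$ digit of this minor is therefore in position $D\gamma(a)$.

The matrix has exponentially many bits, each computable in polynomial space. Integer determinants can be computed in space polylogarithmic in the length of the matrix [18], [19]. Recomputing entries on demand thus yields $\gamma(a)$ in polynomial space. Running through all states tests whether $\vec x$ or $\vec y$ is the unique minimizer. ∎

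*Proof of Corollary 6.* We use the inequality $\alpha^{\rm sus}\le\alpha^{\rm resil}$ noted in [1], and include a proof for completeness.

Order states coordinatewise with $x<y$. For a fixed influence set $S$, the one-step operator $P^S$ preserves nondecreasing functions, and its value on such a function is nonincreasing in the gain. The same two properties pass by induction to the functions

$$W_0=0,\qquad W_{t+1}=\mathbf 1_{\vec y}+\max_SP^SW_t .$$

For UR, replace the maximum by the average. Since every policy gives an irreducible chain, $W_t/t$ converges to the largest value of $\pi_\beta(\vec y)$ over policies [21, Ch. 8]. There are finitely many policies, and for each one $\pi_\beta$ converges as $\beta\to\infty$. Susceptibility at one gain therefore implies susceptibility at every smaller gain, which proves the inequality.

Now apply Theorems 2 and 5 with $\alpha=1/3$. If $\Psi$ is true, both thresholds are at least $1/3+n^{-\delta}$. If $\Psi$ is false, both are at most $1/3-n^{-\delta}$. An estimate with error less than $n^{-\delta}$ distinguishes the two cases. ∎
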